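\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\DeclareMathOperator{\interior}{int}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\allowdisplaybreaks[1]

\begin{document}

\title{The optimal number of facet normals in the linear programming
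approach to the infinite time reachable set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The infinite time reachable set of a strictly stable linear control system
in $\R^d$ can be enclosed in an invariant polytope with given facet normals
by solving one linear program.
We prove that, at fixed relative accuracy and contraction rate $\ell$,
the number of normals needed in the worst case has the exact order
$(1-\ell)^{-(1-2^{-\lfloor d/2\rfloor})}$, while the analysis of Ernst,
Gr\"une and Rieger requires $(1-\ell)^{-(d-1)}$.
We also replace their density condition on prescribed normals by a sharp one,
and we give a version of the linear program that is exact for all
positively spanning normals and all convex compact input sets.
\end{abstract}

\section{Introduction}

The infinite time reachable set $X^*$ of a strictly stable system
$x_{k+1}\in Cx_k+V$ is its smallest closed invariant set, see
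\cite{Kolmanovsky}.
It is rarely a polytope, and several methods for enclosing it in an
invariant polytope are available, see the survey \cite{Houska}.
In \cite{Rakovic05}, a finite Minkowski sum is rescaled.
In \cite{Rakovic13}, the facet normals are fixed in advance, and the smallest
invariant polytope with these normals is obtained by a monotone iteration.
Trodden \cite{Trodden} showed that a single linear program yields this
polytope, or detects that it does not exist, if $V$ is a polytope with
$0\in\interior V$.

\medskip

Ernst, Gr\"une and Rieger \cite{EGR} treat arbitrary convex compact sets $V$
and add an a priori analysis in terms of a mesh width $\kappa_A$ of the
$N$ normals.
Suppose for this discussion that $\|C\|\le\ell<1$ and $\|V\|\le1-\ell$,
so that $X^*$ lies in the unit ball.
Their main result (Theorem 15 with Proposition 7) states that if
$\kappa_A<(1-\ell)/\ell$, then the smallest invariant polytope exists,
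is given by the unique solution of a linear program, and has an error of at
most $\kappa_A/(1-\ell-\ell\kappa_A)$.
To guarantee an error $\eps$ in this way, one needs $N$ to be of order
$(\eps(1-\ell))^{-(d-1)}$.

\medskip

Fewer normals suffice if they may depend on the system.
The best bound we can derive from known results has the order
$(1-\ell)^{-\min\{1,(d-1)/2\}}$ for fixed $\eps$.
It combines \cite{Dudley} with \cite{Kolmanovsky}, see
Remark \ref{rem:final}.
For lower bounds, the closest work is the theory of invariant polygons of
planar rotations in \cite{Dmitriev} and \cite{Karpelevich}, see also
\cite{Verbeken}, which leads to the order $(1-\ell)^{-1/2}$.
In higher dimensions, the papers \cite{Bobyleva} and \cite{Farina} relate the
existence of invariant polytopes to the spectrum.
To our knowledge, the correct order has not been determined for any $d\ge3$.

\medskip

In this paper, we determine it for all $d\ge2$.
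For every fixed small $\eps$, the number of normals that the linear program
needs in the worst case has the exact order
\[(1-\ell)^{-\gamma},\qquad\gamma=1-2^{-\lfloor d/2\rfloor},\]
see Theorem \ref{thm:main}.
The exponent is $1/2$ for $d=2,3$, it is $3/4$ for $d=4,5$, and it never
reaches $1$.
Our normals do not depend on $V$, and the lower bound applies to every
invariant polytope, regardless of how it is computed.
We do not determine the joint dependence on $\eps$ and $\ell$.

\medskip

On the way, we strengthen the result of \cite{EGR} for prescribed normals.
Theorem \ref{thm:lp} gives a linear program that is exact without any
condition on $\kappa_A$ or on the interior of $V$.
It contains some additional constraints, without which Theorem 15 of
\cite{EGR} can fail when $X^*$ has no interior.
Theorem \ref{thm:mesh} proves solvability under the sharp condition
$\kappa_A<\sqrt{1-\ell^2}/\ell$ and reduces the order of the error from
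$\kappa_A/(1-\ell)$ to the sharp order $\kappa_A/\sqrt{1-\ell}$.

\medskip

All estimates come from a random process that moves on the facet normals
and follows the adjoint system in the mean.
Reading a monotone scheme as a Markov chain is an established idea, and our
use of it for prescribed normals resembles the analysis of the upwind scheme
in \cite{Delarue}.
The link between invariant polytopes and stochastic matrices goes back to
\cite{Dmitriev}.
The exponent $\gamma$ arises from the geometry of numbers in the upper bound,
and from the return times of the process in the lower bound.

\section{Setting and Notation}

Let $d\ge2$, let $V\subset\R^d$ be nonempty, convex and compact, and let
$C\in\R^{d\times d}$ satisfy
\begin{equation}\label{power}
\|C^k\|\le M\ell^k\quad\forall\,k\ge0
\end{equation}
with $M\ge1$ and $\ell\in(0,1)$.
Here $\|\cdot\|$ is the Euclidean norm or the induced matrix norm.
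In the setting of \cite{EGR}, this holds with the product
$M=c_{2,\ell}c_{\ell,2}$ of the norm equivalence constants used there.
We abbreviate
\[G:=C^T,\quad\eta:=1-\ell,\quad m:=\lfloor d/2\rfloor,\quad
\gamma:=1-2^{-m}.\]
The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend on $d$
only.

For a nonempty convex compact set $X$, we write $B_r(X)$ for its closed
$r$-neighborhood and set $\|X\|:=\max_{x\in X}\|x\|$.
Its support function $\sigma_X(c):=\max_{x\in X}c^Tx$ is convex, positively
homogeneous and $\|X\|$-Lipschitz.

Let $F(X):=CX+V$.
A nonempty closed set $X$ is called invariant if $F(X)\subset X$.
The infinite time reachable set $X^*:=\sum_{k\ge0}C^kV$ is convex and compact,
satisfies $F(X^*)=X^*$ and is contained in every invariant set, see
\cite{Kolmanovsky} or Proposition 5 in \cite{EGR}.
We have
\begin{equation}\label{support}
\sigma_{X^*}(c)=\sigma_V(c)+\sigma_{X^*}(Gc)=\sum_{k\ge0}\sigma_V(G^kc).
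\end{equation}

For $A\in\R^{N\times d}$ with rows $a_1^T,\ldots,a_N^T$ and $b\in\R^N$, let
\[Q_{A,b}:=\{x\in\R^d:Ax\le b\},\qquad
\mc{R}_A:=\{ta_i:t\ge0,\ 1\le i\le N\}.\]
Inequalities between vectors are read componentwise.
The following is our only standing assumption on $A$.

\begin{assumption}\label{ass}
The $a_i$ are distinct unit vectors which span $\R^d$ positively,
i.e.\ $Q_{A,0}=\{0\}$.
\end{assumption}

The mesh width used in \cite{EGR} is
\[\kappa_A:=\sup_{\|c\|=1}\,\min\Big\{\sum_{i=1}^Np_i
\Big\|a_i-\frac{c}{\|p\|_1}\Big\|:
p\in\ext\{p'\ge0:A^Tp'=c\}\Big\},\]
where $\ext$ denotes the set of extreme points.

A \emph{rounding} of $x\in\R$ is a random variable with values in
$\{\lfloor x\rfloor,\lceil x\rceil\}$ and mean $x$.
Its variance is at most $\dist(x,\Z)$.

\section{Preliminaries and auxiliary results}

We need three ways of replacing a vector by a random vector with the same
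mean, a small variance and finitely many values.
The first one uses the rays spanned by the normals.

\begin{lemma}\label{lem:rays}
Define $\vartheta\in(0,\pi/2)$ by
$\cos\vartheta:=\min_{\|c\|=1}\max_ia_i^Tc$.
\begin{itemize}
\item[a)] We have $\kappa_A=\tan\vartheta$.
\item[b)] For every $c\in\R^d$, there is a random vector $q\in\mc{R}_A$ with
$\E q=c$ and $\E\|q-c\|^2=\kappa_A^2\|c\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
Comparing support functions, we see that $B_{\cos\vartheta}(0)$ lies in the
convex hull of the $a_i$.

a) Let $\|c\|=1$, and let $p$ be an extreme point of $\{p'\ge0:A^Tp'=c\}$
that minimizes $\|p\|_1$.
Then $\|p\|_1\le1/\cos\vartheta$, and by the Cauchy--Schwarz inequality, the
sum in the definition of $\kappa_A$ is at most
$(\|p\|_1^2-1)^{1/2}\le\tan\vartheta$.
Conversely, choose $c$ such that all angles $\alpha_i$ between $a_i$ and $c$
are at least $\vartheta$.
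Then $\|a_i-c/\|p\|_1\|\ge\sin\alpha_i\ge\tan\vartheta\;a_i^Tc$, so the sum is
at least $\tan\vartheta$ for every admissible $p$.

b) For $c\neq0$, write $c\cos\vartheta/\|c\|$ as a convex combination
$\sum_it_ia_i$, and let $q=\|c\|a_i/\cos\vartheta$ with probability $t_i$.
For $c=0$, take $q=0$.
\end{proof}

The second one is systematic sampling, see \cite{Madow}.
For $z\in\CC^d$, let $|z|_1:=\sum_j(|\re z_j|+|\im z_j|)$, with the same
notation for scalars, and for an integer $n\ge1$, let
\[\mc{Z}_n:=\{z\in\tfrac1n(\Z+\iu\Z)^d:|z|_1\le1\}.\]

\begin{lemma}\label{lem:grid}
For every $y\in\CC^d$ with $|y|_1\le1$, there is a random vector
$z\in\mc{Z}_n$ with $\E z=y$, $\E|z|_1=|y|_1$ and
\[\E\|z-y\|^2\le\tfrac1n|y-z'|_1\quad\forall\,z'\in\mc{Z}_n.\]
\end{lemma}

\begin{proof}
Let $x_1,\ldots,x_{2d}$ be the real coordinates of $ny$, let
$t_r:=|x_1|+\ldots+|x_r|$, and let $U$ be uniformly distributed on $[0,1)$.
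Then
\[x_r':=\sign(x_r)\big(\lfloor t_r+U\rfloor-\lfloor t_{r-1}+U\rfloor\big)\]
is a rounding of $x_r$ with $\E|x_r'|=|x_r|$, and
$\sum_r|x_r'|=\lfloor t_{2d}+U\rfloor\le n$.
The vector $z$ with real coordinates $x_r'/n$ satisfies
$\E\|z-y\|^2\le n^{-2}\sum_r\dist(x_r,\Z)\le|y-z'|_1/n$.
\end{proof}

The third one rounds a point of the torus $\R^m/\Z^m$ to a finite subgroup.
A cubic grid achieves the variance $s$ with order $s^{-m/2}$ points.
A subgroup adapted to the point can be much smaller.

\begin{lemma}\label{lem:lattice}
For every $\theta\in\R^m$ and $s\in(0,1]$, there are a lattice
$\Lambda\supset\Z^m$ and a random vector $Y\in\Lambda$ with
\[[\Lambda:\Z^m]\lesssim s^{-\gamma},\qquad\E Y=\theta,\qquad
\E\|Y-\theta\|^2\le s.\]
\end{lemma}

\begin{proof}
After rescaling $s$, it suffices to obtain $\E\|Y-\theta\|^2\le4ms$.
The lattice
\[\mc{L}:=\{(k,(k^T\theta-r)/s):k\in\Z^m,\ r\in\Z\}\subset\R^m\times\R\]
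has covolume $1/s$, and its nonzero vectors have length at least $1$.
By Minkowski's second theorem, see Chapter VIII of \cite{Cassels}, it contains
linearly independent vectors $f_1,\ldots,f_{m+1}$ of lengths
$1\le\mu_1\le\ldots\le\mu_{m+1}$ with $\mu_1\cdots\mu_{m+1}\le c_0/s$,
where $c_0\ge1$ depends on $m$ only.
Let $E_j$ be the span of $f_1,\ldots,f_j$.
Rounding coefficients shows that every point of $E_j$ is within distance
$j\mu_j/2\le m\mu_j$ of $\mc{L}$.
We set $\Delta_j:=\mu_1\cdots\mu_j$ and, for $j\le m$,
\[t_j:=\min\{\mu_{j+1},c_0\Delta_j\}\ge\mu_j.\]
Since
$t_j\le c_0\mu_{j+1}^{1-2^{-j}}\Delta_j^{2^{-j}}
=c_0\Delta_{j+1}^{1-2^{-j}}/\Delta_j^{1-2^{-(j-1)}}$,
a telescoping product gives
\begin{equation}\label{telescope}
t_1\cdots t_m\le c_0^m\Delta_{m+1}^{\gamma}\lesssim s^{-\gamma}.
\end{equation}

We claim that for each $j\le m$, there is a subspace $U_j\subset\R^m$ with
$\dim U_j\ge j$ such that every $u\in U_j$ admits a point $(k,y)\in\mc{L}$ with
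\begin{equation}\label{near}
\|k-u\|\le mt_j\quad\text{and}\quad|y|\le t_j(\|u\|+m).
\end{equation}
If $t_j=\mu_{j+1}$, we take $U_j:=\{u:(u,0)\in E_{j+1}\}$ and a lattice point
nearest to $(u,0)$.
Otherwise $\mu_{j+1}>t_j=c_0\Delta_j\ge c_0$, and hence
$\Delta_j\le\Delta_{m+1}/\mu_{j+1}<1/s$.
The lattice $\mc{L}\cap E_j$ has covolume at most $\Delta_j$ in $E_j$.
Its projection to $\R^m$ consists of integer vectors, so it has covolume at
least $1$ in its span.
If $E_j$ contained the primitive lattice vector $(0,1/s)$, the covolume of
$\mc{L}\cap E_j$ would therefore be at least $1/s$, which is impossible.
Thus $E_j=\{(u,\beta^Tu):u\in U_j\}$ with a $j$-dimensional space $U_j$ and
some $\beta\in U_j$.
The ratio of the two covolumes is $(1+\|\beta\|^2)^{1/2}$, so
$\|\beta\|\le\Delta_j\le t_j$.
A lattice point nearest to $(u,\beta^Tu)$ satisfies \eqref{near}, and the
claim is proved.

As $\dim U_j\ge j$, we can successively choose orthonormal vectors
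$u_j\in U_j$.
Let $\rho_j:=2m^2t_j$.
Applying \eqref{near} to $u=\rho_ju_j$, we find $k_j\in\Z^m$ with
\[\|k_j/\rho_j-u_j\|\le\tfrac1{2m},\qquad
\dist(k_j^T\theta,\Z)\le st_j(\rho_j+m)\le s\rho_j^2.\]
The matrix $\Phi$ with rows $k_j^T/\rho_j$ is within distance $1/2$ of an
orthogonal matrix, so $\|\Phi^{-1}\|\le2$ and $|\det\Phi|\le2^m$.
The lattice
\[\Lambda:=\{x\in\R^m:k_j^Tx\in\Z\ \text{for}\ j=1,\ldots,m\}\]
contains $\Z^m$ with index $\rho_1\cdots\rho_m|\det\Phi|$, which is
$\lesssim s^{-\gamma}$ by \eqref{telescope}.
Define $Y\in\Lambda$ by letting each $k_j^TY$ be a rounding of $k_j^T\theta$.
Then $\E Y=\theta$ and
\[\E\|Y-\theta\|^2\le4\,\E\|\Phi(Y-\theta)\|^2
\le4\sum_{j=1}^m\rho_j^{-2}\dist(k_j^T\theta,\Z)\le4ms.\qedhere\]
\end{proof}

\section{The linear program for arbitrary normals}

Let $P_i:=\{p\in\R^N:A^Tp=Ga_i,\ p\ge0\}$, and define $T:\R^N\to\R^N$ by
\[T_i(b):=\sigma_V(a_i)+\min\{p^Tb:p\in\ext(P_i)\}.\]
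This map is monotone, concave and continuous.
If $Q_{A,b}\neq\emptyset$, then linear programming duality yields
\begin{equation}\label{duality}
T_i(b)=\sigma_V(a_i)+\min_{p\in P_i}p^Tb
=\sigma_V(a_i)+\sigma_{Q_{A,b}}(Ga_i).
\end{equation}
Hence the invariant polytopes with normals $a_i$ are represented by the first
of the sets
\[\mc{B}:=\{b:Q_{A,b}\neq\emptyset,\ T(b)\le b\},\qquad
\Omega:=\{b:b\le T(b)\}.\]
The second one is the polyhedron over which $\one^Tb=\sum_ib_i$ is maximized
in \cite{EGR}.

We fix any $v_0\in V$ and the equilibrium $x_0:=(I-C)^{-1}v_0\in X^*$.
Let $J\subset\{1,\ldots,N\}$ be the largest set with
\begin{equation}\label{defJ}
\sigma_V(a_i)=a_i^Tv_0\quad\text{and}\quad Ga_i\in\cone\{a_j:j\in J\}
\qquad\forall\,i\in J.
\end{equation}
It exists because this property is preserved under unions.
It is found by starting from $\{1,\ldots,N\}$ and repeatedly deleting an
index that violates \eqref{defJ}.
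We study the linear program
\begin{equation}\label{LP}
\max_b\,\one^Tb\quad\text{subject to}\quad b\in\Omega,\quad
b_j\le a_j^Tx_0\ \ \forall\,j\in J.
\end{equation}
Moving the origin to $x_0$ replaces $V$ by $V-v_0$ and $b$ by $b-Ax_0$.
This leaves $J$ unchanged and is compatible with $T$, because
$p^TAx_0=a_i^T(x_0-v_0)$ for $p\in P_i$.
In the next two proofs, we therefore assume that $v_0=x_0=0$.

The iteration in the following lemma is the one from \cite{Rakovic13}.

\begin{lemma}\label{lem:iteration}
The sequence $b^k:=T^k(Ax_0)$ is nondecreasing and feasible for \eqref{LP}.
It is bounded if and only if $\mc{B}\neq\emptyset$.
In this case, its limit $b^*$ is the least element of $\mc{B}$ and satisfies
$T(b^*)=b^*$.
\end{lemma}

\begin{proof}
Since $T(0)\ge0$, monotonicity gives $0\le b^k\le T(b^k)$.
By \eqref{duality}, \eqref{defJ} and induction, we have $b^k_j=0$ for $j\in J$.
Every $b\in\mc{B}$ satisfies $0\in X^*\subset Q_{A,b}$, so $b\ge0$, and hence
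$b\ge T^k(b)\ge b^k$ for all $k$.
Conversely, if the sequence is bounded, then its limit is a nonnegative fixed
point of $T$ and belongs to $\mc{B}$.
\end{proof}

The proof of the next theorem adapts the extrapolation argument from
Proposition 14 in \cite{EGR}.
Least solutions of such concave systems are also computed by linear
programming in \cite{Gawlitza}, as part of a strategy iteration.

\begin{theorem}\label{thm:lp}
If $\mc{B}=\emptyset$, then Problem \eqref{LP} is unbounded.
Otherwise, its unique solution is $b^*$, and $Q_{A,b^*}$ is the smallest
invariant polytope of the form $Q_{A,b}$.
If $\interior X^*\neq\emptyset$, the same is true without the constraints
indexed by $J$.
\end{theorem}

\begin{proof}
In view of Lemma \ref{lem:iteration}, we only need to show that $b\le b^*$
for every feasible $b$ when $\mc{B}\neq\emptyset$.

If $b_i^*=0$, then $0=\sigma_V(a_i)+p^Tb^*$ for some $p\in P_i$.
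Both terms are nonnegative, so $\sigma_V(a_i)=0$, and $b_j^*=0$ whenever
$p_j>0$.
Thus the set $\{i:b_i^*=0\}$ has property \eqref{defJ} and is contained in $J$.
Since $b_j\le0$ for $j\in J$, the vector $\bar b:=b^*+t(b^*-b)$ is nonnegative
for small $t>0$, and so $Q_{A,\bar b}\neq\emptyset$.
If $\interior X^*\neq\emptyset$, then $Q_{A,b^*}$ has an interior point, and
$Q_{A,\bar b}\neq\emptyset$ holds for small $t>0$ without any condition on $b$.
By concavity,
\[(1+t)b^*=(1+t)T(b^*)\ge T(\bar b)+tT(b)\ge T(\bar b)+tb,\]
which means $T(\bar b)\le\bar b$.
We obtain $\bar b\in\mc{B}$, hence $\bar b\ge b^*$, and hence $b\le b^*$.
\end{proof}

\begin{remark}
a) The constraints indexed by $J$ cannot be dropped in general, however small
$\kappa_A$ is.
Let $d=3$, let $C$ be $3/4$ times the rotation by $\pi/4$ about $e_3$, and let
$V=[-1,1]e_3$, so that $X^*=[-4,4]e_3$.
Let the normals be $\pm e_1,\pm e_2,\pm e_3$ and any finite number of further
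unit vectors with nonzero third component.
Then $Q_{A,b^*}=X^*$ and $b_i^*=4|a_i^Te_3|$.
Let $b$ arise from $b^*$ by replacing its four zero entries with $t>0$.
For small $t$, we have $[-t,t]^2\times\{0\}\subset Q_{A,b}$, so
$T_i(b)\ge\frac34\sqrt2\,t>t$ for these four indices.
For all others, $T_i(b)\ge T_i(b^*)=b_i$.
Thus $b\in\Omega$ and $\one^Tb>\one^Tb^*$, contrary to Theorem 15 of \cite{EGR}.
The gap there is in the proof of Proposition 9, where the radius $R_2(\eps)$
need not tend to zero.

b) As in \cite{Trodden}, the extreme points can be avoided by replacing
$b\in\Omega$ with $b_i\le\sigma_V(a_i)+a_i^TCx^i$ and $Ax^i\le b$ in additional
variables $x^1,\ldots,x^N\in\R^d$.
By \eqref{duality}, this only removes those $b$ with $Q_{A,b}=\emptyset$.
Theorem \ref{thm:lp} remains valid, and the program has $O(N^2)$ constraints.
\end{remark}

\section{Error bounds via adjoint processes}

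An \emph{adjoint process} starting from $c\in\R^d$ is a sequence of random
vectors $q_k\in\mc{R}_A$, each with finitely many values, which is adapted to a
filtration $(\mc{F}_k)_{k\ge0}$ and satisfies
\[\E q_0=c,\qquad\E[q_{k+1}\,|\,\mc{F}_k]=Gq_k.\]
We set $\hat q_0:=c$, $\hat q_{k+1}:=Gq_k$ and $\xi_k:=q_k-\hat q_k$.
The $\xi_k$ are martingale differences, and
$q_k-G^kc=\sum_{j\le k}G^{k-j}\xi_j$.
By orthogonality and \eqref{power}, we have
\begin{equation}\label{variance}
\E\|q_k-G^kc\|^2\le M^2\sum_{j=0}^k\ell^{2(k-j)}\E\|\xi_j\|^2.
\end{equation}

\begin{proposition}\label{prop:process}
Let $\delta\ge0$, and assume that every unit vector $c$ admits an adjoint
process with $\sum_k\E\|q_k\|<\infty$ and
\[\min\Big\{\|X^*\|\sum_{k\ge0}\E\|\xi_k\|,\
\|V\|\sum_{k\ge0}\E\|q_k-G^kc\|\Big\}\le\delta.\]
Then $\mc{B}\neq\emptyset$ and $X^*\subset Q_{A,b^*}\subset B_\delta(X^*)$.
\end{proposition}

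\begin{proof}
Let $b\in\Omega$ with $Q:=Q_{A,b}\neq\emptyset$.
From $\sigma_Q(a_i)\le b_i\le T_i(b)$ and \eqref{duality}, we get
$\sigma_Q(q)\le\sigma_V(q)+\sigma_Q(Gq)$ for all $q\in\mc{R}_A$.
Jensen's inequality gives
\[\sigma_Q(c)\le\E\sigma_Q(q_0),\qquad
\E\sigma_Q(q_k)\le\E\sigma_V(q_k)+\E\sigma_Q(q_{k+1}).\]
Since $Q$ is bounded, we have $\E\sigma_Q(q_k)\to0$, and hence
$\sigma_Q(c)\le\sum_k\E\sigma_V(q_k)$.
By \eqref{support},
\begin{align*}
\sum_k\E\sigma_V(q_k)-\sigma_{X^*}(c)
&=\sum_k\E[\sigma_{X^*}(q_k)-\sigma_{X^*}(\hat q_k)]\\
&=\sum_k\E[\sigma_V(q_k)-\sigma_V(G^kc)],
\end{align*}
where all series converge absolutely.
This number is at most $\delta$, so $Q\subset B_\delta(X^*)$.

In particular, we have $x_0\in Q_{A,b^k}\subset B_\delta(X^*)$ for all $k$.
By \eqref{duality}, the sequence $b^{k+1}=T(b^k)$ is bounded, and
Lemma \ref{lem:iteration} yields $\mc{B}\neq\emptyset$.
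The inclusions follow because $b^*\in\mc{B}\cap\Omega$.
\end{proof}

We first apply this to normals about which only the mesh width is known.

\begin{theorem}\label{thm:mesh}
If $\lambda:=\ell\sqrt{1+M^2\kappa_A^2}<1$, then Problem \eqref{LP} has the
unique solution $b^*$, and $X^*\subset Q_{A,b^*}\subset B_\delta(X^*)$ holds with
\[\delta=\frac{M\kappa_A}{1-\lambda}\,
\min\Big\{\|X^*\|,\ \frac{M\|V\|}{\sqrt{1-\lambda}}\Big\}.\]
\end{theorem}

\begin{remark}
Assumption 2 in \cite{EGR} reads $\lambda':=\ell(1+M\kappa_A)<1$, and the
Euclidean error bound obtained there is at least
$M\kappa_A\|X^*\|/(1-\lambda')$.
Since $\lambda<\lambda'$, our hypothesis is weaker and our bound is smaller.
If $M=1$, $\|V\|\le\eta$ and $\eps\le1$, then $\kappa_A\le\eps\sqrt\eta/3$
implies $\delta\le\eps$.
Evenly spread normals achieve this with $N\lesssim(\eps\sqrt\eta)^{-(d-1)}$,
in place of $(\eps\eta)^{-(d-1)}$.
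\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:mesh}]
Let $\|c\|=1$, and draw each $q_k$ by applying Lemma \ref{lem:rays} b) to
$\hat q_k$.
We set $\alpha_k:=\ell^{-2k}\E\|\hat q_k\|^2$ and
$\beta_k:=1+\kappa_A^2\sum_{j<k}\alpha_j$.
The terms of $\hat q_k=G^kc+\sum_{j<k}G^{k-j}\xi_j$ are orthogonal, so
$\alpha_k\le M^2\beta_k$ and $\beta_{k+1}\le(1+M^2\kappa_A^2)\beta_k$.
Together with \eqref{variance}, this yields
\begin{align*}
&\E\|\hat q_k\|^2\le M^2\lambda^{2k},\qquad
\E\|\xi_k\|^2\le M^2\kappa_A^2\lambda^{2k},\\
&\E\|q_k-G^kc\|^2\le(k+1)M^4\kappa_A^2\lambda^{2k}.
\end{align*}
The Cauchy--Schwarz inequality gives
$\sum_k\sqrt{k+1}\,\lambda^k\le(1-\lambda)^{-3/2}$, and the statement follows
from Proposition \ref{prop:process} and Theorem \ref{thm:lp}.
\end{proof}

Neither the condition $\lambda<1$ nor the exponent $3/2$ can be improved.

\begin{proposition}
Let $d=2$, $C=-\ell I$, $M=1$ and $V=[-1,1]e_2$.
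Let $N\ge3$ be odd, let $\vartheta=\pi/N$, and let $a_i$ have the polar angle
$2i\vartheta$.
\begin{itemize}
\item[a)] If $\lambda\ge1$, then $\mc{B}=\emptyset$.
\item[b)] If $\vartheta^2\le\eta\le1/2$, then the Hausdorff distance between
$Q_{A,b^*}$ and $X^*$ is $\gtrsim\kappa_A(1-\lambda)^{-3/2}$.
\end{itemize}
\end{proposition}

\begin{proof}
We have $\kappa_A=\tan\vartheta$ and $\lambda=\ell/\cos\vartheta$, and
$Ga_i=\frac\lambda2(a'+a'')$ holds with the two normals $a',a''$ adjacent to
$-a_i$.
Let $b\in\mc{B}$ and $Q=Q_{A,b}$.
The function $\sigma_Q$ is nonnegative, and it is linear on the cone between
two adjacent normals.
Invariance gives
$\sigma_Q(a_i)\ge\sigma_V(a_i)+\frac\lambda2(\sigma_Q(a')+\sigma_Q(a''))$.
Iterating this from $a_N=e_1$, we find
\[\sigma_Q(e_1)-\sigma_{X^*}(e_1)=\sigma_Q(e_1)
\ge\sum_{k\ge0}\lambda^k\,\E|\sin(\vartheta\Sigma_k)|,\]
where $\Sigma_k$ is the simple random walk on $\Z$ with $\Sigma_0=0$.

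a) The series diverges, because
$|\sin(\vartheta\Sigma_k)|+|\sin(\vartheta\Sigma_{k+1})|\ge\sin\vartheta$.

b) From $\E\Sigma_k^2=k$, $\E\Sigma_k^4\le3k^2$ and H\"older's inequality, we
get $\E|\Sigma_k|\ge\sqrt{k/3}$ and $\E|\Sigma_k|^3\le\sqrt{3k^3}$.
As $|\sin x|\ge|x|-|x|^3/6$, we have
$\E|\sin(\vartheta\Sigma_k)|\ge\vartheta\sqrt k/4$ for $k\le1/\eta$.
For these $k$, we also have $\lambda^k\ge\ell^k\ge1/4$, so the series is
$\gtrsim\vartheta\eta^{-3/2}$.
Finally, $\cos\vartheta\ge1-\eta/2$ implies $1-\lambda\ge\eta/2$ and
$\kappa_A\le2\vartheta$.
\end{proof}

\section{Normals adapted to the dynamics}

In this section, we assume that $\|C\|\le\ell$, so that $M=1$.
We split the adjoint dynamics into a rotation and a remainder whose orbits
have bounded length.
The rotation is simulated on a small finite group, and the remainder on a
grid whose size does not depend on $\ell$.

The following triangular form is of the kind familiar from the Kreiss matrix
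theorem, see Section 4.9 of \cite{Richtmyer}.

\begin{lemma}\label{lem:schur}
There is an invertible $Z\in\CC^{d\times d}$ with $\|Z\|\le1$ and
$\|Z^{-1}\|\le17^d$ such that $S:=Z^{-1}GZ$ is upper triangular and the
following statements hold.
\begin{itemize}
\item[a)] We have $S_{jj}=(1-\eta_j)u_j$ with $\eta_j\in[\eta,1]$ and $|u_j|=1$,
and $\sum_{i\neq j}|S_{ij}|\le\eta_j/8$ for all $j$.
\item[b)] For every $s\in(0,1]$, there are a group $\Gamma$ of diagonal unitary
matrices with $\#\Gamma\lesssim s^{-\gamma}$ and a random element
$\omega\in\Gamma$ with
\[|\E\omega_{jj}-u_j|\le s/2,\qquad
\E|\omega_{jj}-\E\omega_{jj}|^2\le s\qquad\forall\,j.\]
\end{itemize}
\end{lemma}

\begin{proof}
a) Take a Schur form $S'=U^*GU$ in which the numbers $\eta_j:=1-|S'_{jj}|$ are
nondecreasing.
For $i<j$, the principal submatrix $B$ of $S'$ with indices $i,j$ has norm at
most $1$, so
\[0\le\det(I-B^*B)=(1-|S'_{ii}|^2)(1-|S'_{jj}|^2)-|S'_{ij}|^2.\]
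Hence $|S'_{ij}|\le2\sqrt{\eta_i\eta_j}\le2\eta_j$.
With $Z:=U\diag(17^{-1},\ldots,17^{-d})$, we have $S_{ij}=17^{i-j}S'_{ij}$, and
the estimate follows.
If $S_{jj}=0$, we choose $u_j=1$.

b) The real matrix $G$ has at most $m$ pairs of non-real eigenvalues.
Hence there is $\theta\in\R^m$ such that $u_j=\pm\exp(2\pi\iu h_j^T\theta)$ with
$h_j\in\{0,\pm e_1,\ldots,\pm e_m\}$ for every $j$.
We apply Lemma \ref{lem:lattice} with $s/(4\pi^2)$ in place of $s$.
Let $\Gamma$ consist of the diagonal matrices with entries
$\pm\exp(2\pi\iu h_j^Tx)$, where $x\in\Lambda$ and the signs are arbitrary.
This is a group with at most $2^d[\Lambda:\Z^m]$ elements.
We set $\omega_{jj}:=u_je^{\iu\varphi_j}$ with
$\varphi_j:=2\pi h_j^T(Y-\theta)$.
Then $\E\varphi_j=0$ and $\E\varphi_j^2\le s$, and the estimates follow from
$|e^{\iu\varphi}-1-\iu\varphi|\le\varphi^2/2$ and
$|e^{\iu\varphi}-1|\le|\varphi|$.
\end{proof}

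\begin{proposition}\label{prop:upper}
For every $\eps\in(0,1]$, there is a matrix $A$ with
$N\lesssim\eps^{-4d-2}\eta^{-\gamma}$ rows, which satisfies
Assumption \ref{ass} and does not depend on $V$, such that
$\mc{B}\neq\emptyset$ and
\[X^*\subset Q_{A,b^*}\subset B_{\eps\|V\|/\eta}(X^*).\]
\end{proposition}

\begin{proof}
Let $K:=\sqrt{2d}\,17^d$, $n:=\lceil(30K/\eps)^2\rceil$ and $s:=\eta/n$, and take
$Z$, $S$, $\Gamma$ and $\omega$ from Lemma \ref{lem:schur}.
The rows of $A$ are the distinct vectors obtained by normalizing the nonzero
elements of
\[\{\re(Zgz):g\in\Gamma,\ z\in\mc{Z}_n\}.\]
Their number is at most
$(2n+1)^{2d}\#\Gamma\lesssim n^{2d+1}\eta^{-\gamma}
\lesssim\eps^{-4d-2}\eta^{-\gamma}$.

\medskip

\emph{Step 1: The remainder.}
Let $D:=\E\omega$, and let $H_g:=g^{-1}D^{-1}Sg$ for $g\in\Gamma$.
As $s\le\eta/10$, we have $|D_{jj}|\ge19/20$ and
$|u_j/D_{jj}-1|\le s\le\eta_j/10$.
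Thus $H_g=\diag(1-\eta_j)+H_g'$, where the moduli of the entries in column $j$
of $H_g'$ add up to at most
$(\frac1{10}+\frac{20}{19}\cdot\frac18)\eta_j\le\eta_j/4$.
With $\psi(z):=\sum_j\eta_j|z_j|_1$, we obtain
$|H_g'z|_1\le\frac{\sqrt2}4\psi(z)\le\frac12\psi(z)$, and hence
\[|H_gz|_1\le|z|_1-\tfrac12\psi(z),\qquad|H_gz-z|_1\le\tfrac32\psi(z).\]
Setting $\nu:=1-\eta/2$, we conclude that
\begin{equation}\label{dissipation}
|H_gz|_1\le\nu|z|_1,\qquad|H_gz-z|_1\le3(|z|_1-|H_gz|_1).
\end{equation}

\emph{Step 2: The process.}
Let $c\in\R^d$ be a unit vector.
We set $g_0:=I$ and $y_0:=Z^{-1}c/K$, so that $|y_0|_1\le1$.
For $k\ge0$, we draw $z_k\in\mc{Z}_n$ by applying Lemma \ref{lem:grid} to $y_k$,
and we define
\[y_{k+1}:=H_{g_k}z_k,\qquad g_{k+1}:=\omega_{k+1}g_k,\]
where the $\omega_k$ are copies of $\omega$, and every draw uses independent
randomness.
By \eqref{dissipation}, we have $|y_{k+1}|_1\le1$, so the recursion is
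well-defined.
Let $\mc{F}_k$ be generated by $(g_j,z_j)_{j\le k}$, and let
\[w_k:=g_kz_k,\qquad q_k:=K\re(Zw_k)\in\mc{R}_A.\]
We set $\zeta_0:=z_0-y_0$.
For $k\ge1$, we have $Sw_{k-1}=Dg_{k-1}y_k$, and so
\begin{equation}\label{split}
\zeta_k:=w_k-Sw_{k-1}=g_k(z_k-y_k)+(\omega_k-D)g_{k-1}y_k.
\end{equation}
The first summand has mean zero given $\mc{F}_{k-1}$ and $\omega_k$, and the
second has mean zero given $\mc{F}_{k-1}$.
Since $ZS=GZ$, and since $G$ and $c$ are real, the sequence $(q_k)$ is an adjoint
process starting from $c$, with $\xi_k=K\re(Z\zeta_k)$.
In particular, $c=\E q_0$ is a nonnegative combination of the $a_i$, which
proves Assumption \ref{ass}.

\medskip

\emph{Step 3: The variance.}
Let $r_k:=\E|z_k|_1=\E|y_k|_1$.
By \eqref{dissipation}, we have $r_k\le\nu^k$, so $\sum_k\E\|q_k\|<\infty$.
Lemma \ref{lem:grid} with $z'=0$ gives $\E\|\zeta_0\|^2\le1/n$.
For $k\ge1$, the summands in \eqref{split} are orthogonal.
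Using Lemma \ref{lem:grid} with $z'=z_{k-1}$, inequality \eqref{dissipation} and
$\|y_k\|^2\le|y_k|_1$, we get
\[\E\|\zeta_k\|^2\le\tfrac1n\E|y_k-z_{k-1}|_1+s\,\E\|y_k\|^2
\le\tfrac3n(r_{k-1}-r_k)+\tfrac\eta nr_k.\]
It follows that $\sum_{j>k}\E\|\zeta_j\|^2\le5\nu^k/n$ and
$\sum_{j\ge0}\E\|\zeta_j\|^2\le6/n$.
We split the sum in \eqref{variance} after $j=\lfloor k/2\rfloor$ to obtain
\[\E\|q_k-G^kc\|^2\le\frac{K^2}n\big(6\ell^k+5\nu^{\lfloor k/2\rfloor}\big)
\le\frac{11K^2}n\nu^{\lfloor k/2\rfloor}.\]
As $1-\sqrt\nu\ge\eta/4$, this implies
\[\sum_{k\ge0}\E\|q_k-G^kc\|\le\frac{8\sqrt{11}\,K}{\eta\sqrt n}
\le\frac\eps\eta,\]
and Proposition \ref{prop:process} completes the proof.
\end{proof}

\section{A lower bound for the number of facets}

The hardest systems rotate $m$ orthogonal planes at very different speeds,
namely by angles of the orders $\eta^{1/2},\eta^{3/4},\ldots,\eta^{\gamma}$.
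We show that a process with small variance which follows such a rotation
usually needs a long time to return to a previous state.
This forces the number of states to be large.

\begin{proposition}\label{prop:lower}
Let $\eps_0:=1/(32d)$.
For every $\ell\in(0,1)$, there is an orthogonal matrix $R$ such that every
polytope $Q$ with
\[\ell R^TQ\subset Q\quad\text{and}\quad B_1(0)\subset Q\subset B_{1+\eps_0}(0)\]
has $\gtrsim\eta^{-\gamma}$ facets.
\end{proposition}

\begin{proof}
Let $t:=\lfloor1/(256m\eta)\rfloor$ and $L:=t/(64m)$.
If $L<1$, then $\eta\gtrsim1$, and there is nothing to prove.
So we assume $L\ge1$, which implies $L\gtrsim1/\eta$.
Let $n_0:=1$, and for $j=1,\ldots,m$, let $n_j$ be the largest power of two with
$n_j^2\le n_{j-1}L$.
By induction, we have $n_{j-1}\le n_j\le L$ and $n_j\ge(n_{j-1}L/4)^{1/2}$, so
\begin{equation}\label{nm}
n_m\ge(L/4)^\gamma\gtrsim\eta^{-\gamma}.
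\end{equation}
We identify $\R^d$ with $\CC^m\times\R^{d-2m}$.
Let $R$ multiply the $j$-th complex coordinate by $e^{\iu/n_j}$ and fix the real
coordinate, if there is one, and let $G:=\ell R$.

\medskip

\emph{Step 1: A martingale.}
The vertices of the polar polytope $Q^\circ$ correspond to the facets of $Q$,
and we have
\[GQ^\circ\subset Q^\circ,\qquad
B_{1/(1+\eps_0)}(0)\subset Q^\circ\subset B_1(0).\]
Let $c\in Q^\circ$ be the point whose complex coordinates all equal
$1/((1+\eps_0)\sqrt m)$ and whose real coordinate is zero.
Writing $c$ and the images of all vertices under $G$ as convex combinations of
vertices, we obtain a Markov chain $(q_k)$ on the vertices of $Q^\circ$ with
$\E q_0=c$ and $\E[q_{k+1}\,|\,q_k]=Gq_k$.
Then $W_k:=G^{-k}q_k$ is a martingale with mean $c$ and $\|W_k\|\le\ell^{-k}$.
Since $\ell^{4t}\ge1-4t\eta\ge1-1/(64m)$, we have
\[\E\|W_{2t}-c\|^2=\E\|W_{2t}\|^2-\|c\|^2\le\ell^{-4t}-1+2\eps_0
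\le\frac1{16m}.\]
With $v_i:=\E\|W_i-W_{i-1}\|^2$, orthogonality of the increments yields
\begin{equation}\label{budget}
\sum_{i=1}^{2t}v_i\le\frac1{16m}\quad\text{and}\quad
\E\|W_k-c\|^2\le\frac1{16m}\quad\forall\,k\le2t.
\end{equation}

\emph{Step 2: Early returns are rare.}
We call $k\in\{0,\ldots,t-1\}$ bad if $q_{k+n}=q_k$ for some $1\le n<n_m$, and
good otherwise.
By \eqref{budget} and Chebyshev's inequality, the expected number of $k<t$ with
$\|W_k-c\|\ge1/(2\sqrt m)$ is at most $t/4$.

Suppose that $k$ is bad with return time $n$, and that
$\|W_k-c\|<1/(2\sqrt m)$.
Then every complex coordinate of $W_k$ has modulus at least $1/(4\sqrt m)$.
Let $h$ be the power of two with $h\le n<2h$, and let $j=j(h)$ be the index with
$n_{j-1}\le h<n_j$, so that $2h\le n_j$.
We have $W_{k+n}=G^{-n}W_k$ and
\[|\ell^{-n}e^{-\iu n/n_j}-1|\ge\sin(n/n_j)\ge h/(2n_j).\]
Looking at the $j$-th coordinate, we see that the event
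\[\mc{E}_{k,h}:=\Big\{\max_{1\le i\le2h}\|W_{k+i}-W_k\|
\ge\frac{h}{8\sqrt m\,n_j}\Big\}\]
occurs.
Since $k+2h\le2t$, Doob's maximal inequality and \eqref{budget} give
\[\sum_{k<t}\PP(\mc{E}_{k,h})
\le\frac{64m\,n_j^2}{h^2}\sum_{k<t}\sum_{i=k+1}^{k+2h}v_i
\le\frac{64m\,n_j^2}{h^2}\cdot\frac{2h}{16m}=\frac{8n_j^2}h.\]
The sum of these bounds over all powers of two $h$ with $1\le h<n_m$ is at most
\[\sum_{j=1}^m\frac{16n_j^2}{n_{j-1}}\le16mL=\frac t4.\]
Hence the expected number of bad times is at most $t/2$.

\medskip

\emph{Step 3: Counting vertices.}
Some realization of the chain has at least $t/2$ good times.
Two good times at which it visits the same vertex differ by at least $n_m$, so
each vertex accounts for at most $\lceil t/n_m\rceil\le2t/n_m$ of them.
Thus $Q^\circ$ has at least $n_m/4$ vertices, and the statement follows from
\eqref{nm}.
\end{proof}

\section{The optimal number of normals}

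Putting the pieces together, we obtain matching bounds for the number of
normals in Problem \eqref{LP}.

\begin{theorem}\label{thm:main}
Let $d\ge2$, $\ell\in(0,1)$ and $0<\eps\le1/(32d)$, and let
$\gamma=1-2^{-\lfloor d/2\rfloor}$.
\begin{itemize}
\item[a)] For every $C$ with $\|C\|\le\ell$, there is a matrix $A$ with
\[N\lesssim\eps^{-4d-2}(1-\ell)^{-\gamma}\]
rows and the following property.
For every nonempty convex compact $V$ with $\|V\|\le1-\ell$, the linear program
\eqref{LP} has a unique solution $b^*$, the set $Q_{A,b^*}$ is the smallest
invariant polytope of the form $Q_{A,b}$, and
\[X^*\subset Q_{A,b^*}\subset B_\eps(X^*).\]
\item[b)] There are $C$ and $V$ with $\|C\|=\ell$ and $\|V\|=1-\ell$ such that
every invariant polytope contained in $B_\eps(X^*)$ has
$\gtrsim(1-\ell)^{-\gamma}$ facets.
\end{itemize}
\end{theorem}

\begin{proof}
a) This follows from Proposition \ref{prop:upper} and Theorem \ref{thm:lp}.

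b) Take $R$ from Proposition \ref{prop:lower}, and let $C:=\ell R^T$ and
$V:=B_{1-\ell}(0)$, so that $X^*=B_1(0)$.
An invariant polytope $Q$ contains $X^*$, and it satisfies $CQ\subset Q$ because
$0\in V$.
If $Q\subset B_\eps(X^*)$, then Proposition \ref{prop:lower} applies.
\end{proof}

\begin{remark}\label{rem:final}
a) By the Kreiss matrix theorem, see Section 4.9 of \cite{Richtmyer}, a matrix
with property \eqref{power} has norm at most $\ell$ after a change of coordinates
whose condition number is bounded in terms of $d$ and $M$.
Hence part a) extends to all such matrices, with a constant that depends on $d$
and $M$.

b) The power of $\eps$ in part a) is not optimized.
If the normals may depend on $V$, classical tools give the best power of $\eps$,
but for $d\ge3$ a worse power of $\eta$.
By \cite{Dudley}, a convex body $X\subset B_2(0)$ admits, for $0<\delta\le1$, a
polytope $P$ with $\lesssim\delta^{-(d-1)/2}$ facets and
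$X\subset P\subset B_\delta(X)$, and this order is attained by balls.
Any $P$ between $B_{\ell\eps}(X^*)$ and $B_\eps(X^*)$ is invariant, which gives
$N\lesssim(\eps\eta)^{-(d-1)/2}$.
Any $P$ between $B_{\eps/2}(X^*)$ and $B_\eps(X^*)$ satisfies $F^n(P)\subset P$
for $n=\lceil1/\eta\rceil$.
As in \cite{Kolmanovsky}, the polytope
\[\{x:F^k(\{x\})\subset P\ \text{for}\ 0\le k<n\}\]
is then invariant, which gives $N\lesssim\eps^{-(d-1)/2}\eta^{-1}$.
The optimal order when $\eps$ and $\eta$ tend to zero simultaneously is not
settled here.
\end{remark}

\end{document}
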